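\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\SF}{\widetilde{S}}

\begin{document}
\title{Optimized quantum $f$-divergences and\\ trace distance with an ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergence brings the sandwiched R\'enyi relative entropies into the theory of $f$-divergences, and it obeys data processing when $f$ is operator anti-monotone. For such $f$, and for positive definite matrices, I show that it is the convex dual of a limit of trace distances. Each is taken after the two arguments are tensored with ancillary Hermitian matrices that depend on $f$ alone. This representation leads to a quantum $f$-divergence that obeys data processing for every continuous convex function on $[0,\infty)$ vanishing at zero, and that gives the sandwiched quasi-entropies of order at least $1/2$. The original formula cannot serve this purpose: for continuous $f$, it obeys data processing on all positive definite matrices only if $f$ is operator anti-monotone or the divergence is trivial. I also show that the sandwiched quasi-entropy of order $\alpha>1$ is itself a limit of ancilla-assisted trace distances, on a single copy and eigenvalue by eigenvalue. Related linearizations cover the $\alpha$-$z$ quasi-entropies throughout their data processing range. In the part of that range with $\alpha>1$, they lift data processing and joint convexity from trace inequalities to operator inequalities.
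\end{abstract}

\section{Introduction}

A measure of distinguishability is useful in information theory mainly because it cannot increase under a channel. For the classical $f$-divergences \cite{C67}, this data processing inequality has a simple explanation. Up to linear terms, each of them is a mixture of the weighted total variation distances $\sum_x(p(x)-\gamma q(x))_+$ \cite{LV06}, and a channel contracts each of these. Convexity of the underlying function is all that is needed.

The quantum theory has been less uniform. Petz's $f$-divergence \cite{P86} and the maximal $f$-divergence \cite{M13} obey data processing for operator convex functions, and neither contains the sandwiched R\'enyi relative entropies \cite{MDSFT13,WWY14}. Wilde \cite{W18} introduced the optimized $f$-divergence in order to include them, and he proved data processing for operator anti-monotone $f$. Later work treated recoverability and von Neumann algebras \cite{GW21} and larger classes of maps \cite{L21}, under the same hypothesis. A recent review notes that a general convex function need not have an optimized $f$-divergence \cite{RRBLT26}. The $\alpha$-$z$ R\'enyi family \cite{AD15} required yet other arguments, and its data processing range was finally settled by Zhang \cite{Z20}.

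Frenkel \cite{F23} found that the classical explanation survives for the quantum relative entropy, which is a mixture of weighted trace distances $\Tr\{(X-\gamma Y)_+\}$. Hirche and Tomamichel \cite{HT24} used such mixtures to define a quantum $f$-divergence for general convex functions (see also \cite{HMT26}). Their R\'enyi divergences are not additive, however, and they reach the Petz and sandwiched ones only after regularization over many copies.

In this paper, I start from the remark that a finite mixture of weighted trace distances can be written as
\begin{equation}
\Tr\{(X\otimes\mu-Y\otimes\nu)_+\} \label{eq:pencil}
\end{equation}
with diagonal $\mu$ and $\nu$. I then allow $\mu$ and $\nu$ to be non-commuting Hermitian matrices, and I call \eqref{eq:pencil} a trace distance with an ancilla. The main result is that the optimized $f$-divergences with operator anti-monotone $f$ are dual to limits of \eqref{eq:pencil} in which $\mu$ has rank one. For example, for each $\alpha>1$ there are vectors $v_n$ and matrices $\nu_n\geq0$ such that
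\begin{multline}
\Tr\left\{\left(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\right)^{\alpha}\right\}\\
=\lim_{n\to\infty}\Tr\{(X\otimes|v_n\rangle\langle v_n|-Y\otimes\nu_n)_+\} \label{eq:sandwiched}
\end{multline}
for all positive definite matrices $X$ and $Y$ of any size. Only one copy of $X$ and $Y$ appears.

One gain is an extension of the optimized $f$-divergence to convex functions with no operator-theoretic property. Another is that data processing for all of the families above follows from an elementary property of the positive part of a matrix. Those inequalities are known, but the representation also fixes individual eigenvalues, and this gives stronger inequalities that I have not seen elsewhere.

Several ingredients are old. Writing an operator monotone function through quadratic forms or Schur complements underlies the work of Kosaki \cite{K86} and of Fawzi, Saunderson, and Parrilo \cite{FSP19}. The matrices in Lemma~\ref{lem:loewner} form the Loewner pencil of rational interpolation \cite{MA07}. My use of them is to count positive eigenvalues, as in the Birman--Schwinger principle for Schr\"odinger operators.

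Section~\ref{sec:dual} computes the dual of the optimized $f$-divergence, and Section~\ref{sec:lin} linearizes it. Section~\ref{sec:DP} determines when Wilde's formula obeys data processing and constructs the extension. Section~\ref{sec:ex} treats the relative entropy and the R\'enyi families, Section~\ref{sec:petz} treats Petz's $f$-divergence, and Section~\ref{sec:end} concludes.

\section{Optimized quantum $f$-divergence and its dual}
\label{sec:dual}

Throughout, $X$ and $Y$ are positive definite operators on a Hilbert space $\mathcal H_S$ of finite dimension $d$, not necessarily of unit trace. The output space of a channel $\mathcal N$ is taken to be the support of $\mathcal N(I)$. For Hermitian $M$, I write $M_+$ for its positive part, $\lambda_j(M)$ for its $j$th largest eigenvalue, and $n_+(M)$ for its number of positive eigenvalues. The last is unchanged by a congruence $M\mapsto CMC^\dag$ with $C$ invertible.

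\begin{definition}[Optimized $f$-divergence \cite{W18}]
Let $f:(0,\infty)\to\mathbb R$. For $\tau=\sum_jt_j|e_j\rangle\langle e_j|>0$, with $\{e_j\}_j$ an orthonormal basis, set
\begin{align}
\Q_f(X\Vert Y;\tau)&\equiv\sum_j\langle e_j|X^{1/2}f(Y/t_j)X^{1/2}|e_j\rangle,\label{eq:def}\\
\Q_f(X\Vert Y)&\equiv\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Q_f(X\Vert Y;\tau).
\end{align}
\end{definition}

Equation \eqref{eq:def} is the expression of \cite{W18} expanded in an eigenbasis of $\tau$. It is convenient to work with
\begin{equation}
h(u)\equiv f(1/u),
\end{equation}
which is operator monotone exactly when $f$ is operator anti-monotone.

\begin{definition}[Crossing points]
Let $h:(0,\infty)\to\mathbb R$ be continuous and non-decreasing, and let $A$ be Hermitian. For $j=1,\ldots,d$, set
\begin{equation}
t_j^h(A,Y)\equiv\sup\{t>0:\lambda_j(A-h(tY^{-1}))>0\},
\end{equation}
with $\sup\emptyset=0$, and let $\Lambda_h(A,Y)\equiv\sum_jt_j^h(A,Y)\in[0,\infty]$.
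\end{definition}

The crossing points decrease when $h$ increases. If $h_n$ decreases pointwise to $h$, then $t_j^{h_n}$ increases to $t_j^h$, because the sets in the definition increase to the set for $h$.

\begin{proposition}[Duality]\label{prop:dual}
Let $h$ be continuous and either strictly increasing or constant. For every $r>0$,
\begin{equation}
\sup_{\substack{\tau>0\\ \Tr\{\tau\}\leq r}}\Q_f(X\Vert Y;\tau)=\sup_{\substack{A=A^\dag\\ \Lambda_h(A,Y)\leq r}}\Tr\{XA\}.\label{eq:dual}
\end{equation}
\end{proposition}

\begin{proof}
If $h=c$ is constant, the constraint on the right reads $A\leq cI$, and both sides equal $c\Tr\{X\}$. So let $h$ be strictly increasing, and put $W(t)=X^{1/2}h(tY^{-1})X^{1/2}$.

Fix $t_1,\ldots,t_d>0$, and choose an orthonormal basis that maximizes $\sum_j\langle e_j|W(t_j)|e_j\rangle$. Let $C=\sum_jW(t_j)|e_j\rangle\langle e_j|$. Under the rotation $e_j\mapsto e^{sK}e_j$, with $K$ anti-Hermitian, the derivative of the sum at $s=0$ is $\Tr\{K(C^\dag-C)\}$. Hence $C=C^\dag$, which is the stationarity condition familiar from state discrimination \cite{H76}. For $A=X^{-1/2}CX^{-1/2}$, the maximum equals $\Tr\{C\}=\Tr\{XA\}$, and
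\begin{equation}
\left(A-h(t_jY^{-1})\right)X^{1/2}|e_j\rangle=0\quad\text{for all }j.\label{eq:kernel}
\end{equation}
Each of the $d$ functions $t\mapsto\lambda_k(A-h(tY^{-1}))$ is strictly decreasing, so it has at most one zero. The vectors $X^{1/2}e_j$ are linearly independent, so \eqref{eq:kernel} accounts for $d$ zeros. The crossing points are therefore the $t_j$, and $\Lambda_h(A,Y)=\sum_jt_j$. This proves ``$\leq$''.

Conversely, let $A$ have crossing points $t_j$ with sum at most $r$, and let $0<\varepsilon<1/d$. Put $t_j'=t_j$ if $t_j>0$, and $t_j'=\varepsilon r$ otherwise. By continuity, $\lambda_j(A-h(t_j'Y^{-1}))\leq0$. Thus the form $W(t_j')-X^{1/2}AX^{1/2}$ is non-negative on some subspace of dimension $d-j+1$. For $j=d,d-1,\ldots,1$, pick a unit vector $e_j$ in this subspace orthogonal to the $d-j$ vectors already picked. Then
\begin{equation}
\sum_j\langle e_j|W(t_j')|e_j\rangle\geq\Tr\{XA\}.
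\end{equation}
Now multiply $t_j'$ by $1-d\varepsilon$ whenever $t_j>0$. The resulting $\tau$ has trace at most $r$. The left side changes by an amount that vanishes as $\varepsilon\to0$, uniformly in the basis. This proves ``$\geq$''.
\end{proof}

\section{Linearization by an ancilla}
\label{sec:lin}

The crossing points solve a nonlinear eigenvalue problem. The aim of this section is to turn it into a linear one.

\begin{definition}[Rank-one ancilla]
A rank-one ancilla $R=(v,\nu)$ consists of a non-zero vector $v$ and a Hermitian operator $\nu$ on a finite-dimensional space $\mathcal H_R$, such that $\langle\phi|\nu|\phi\rangle\geq0$ for all $\phi\perp v$. For $u>0$, set
\begin{equation}
h_R(u)\equiv\min\{\langle\phi|(\nu+uI)|\phi\rangle:\langle v|\phi\rangle=1\}.
\end{equation}
\end{definition}

The minimum exists because $\nu+uI$ is positive definite on $v^\perp$. Working in an eigenbasis of an operator $T>0$ on $\mathcal H_S$, we find for all $w\in\mathcal H_S$ that
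\begin{equation}
\langle w|h_R(T)|w\rangle=\min_{(I\otimes\langle v|)\Phi=w}\langle\Phi|(I\otimes\nu+T\otimes I)|\Phi\rangle.\label{eq:fibre}
\end{equation}
In particular, $h_R$ is operator monotone.

I use the inertia formula for Schur complements in the following form. Suppose that a Hermitian form is negative definite on the kernel of a surjective linear map. Maximizing it over each fibre of the map gives a Hermitian form on the range, and the two forms have the same $n_+$.

\begin{lemma}\label{lem:count}
For a rank-one ancilla $R$ and Hermitian $A$, let
\begin{equation}
M_R\equiv Y^{1/2}AY^{1/2}\otimes|v\rangle\langle v|-Y\otimes\nu.\label{eq:MR}
\end{equation}
Then $n_+(M_R)\leq d$, and $\lambda_j(M_R)_+=t_j^{h_R}(A,Y)$ for $j\leq d$.
\end{lemma}

\begin{proof}
For $t>0$, the operator $M_R-tI$ is congruent to
\begin{equation}
A\otimes|v\rangle\langle v|-I\otimes\nu-tY^{-1}\otimes I,
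\end{equation}
which is negative definite on the kernel of $I\otimes\langle v|$. By \eqref{eq:fibre}, its Schur complement is $A-h_R(tY^{-1})$. Hence $n_+(M_R-tI)=n_+(A-h_R(tY^{-1}))$ for all $t>0$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:loewner}
If $h$ is operator monotone on $(0,\infty)$, there are rank-one ancillas $R_n=(v_n,\nu_n)$ of dimension $n$ such that $h_{R_n}$ decreases pointwise to $h$. If $h\geq0$, then $\nu_n\geq0$.
\end{lemma}

\begin{proof}
Fix a dense sequence of distinct points $u_i>0$. With square brackets denoting divided differences, define real symmetric $n\times n$ matrices by
\begin{equation}
L_{ik}=h[u_i,u_k],\qquad N_{ik}=h(u_i)-u_ih[u_i,u_k].
\end{equation}
Newton's interpolation formula gives
\begin{equation}
N_{ik}+uL_{ik}=h(u)-(u-u_i)(u-u_k)h[u_i,u_k,u].
\end{equation}
By L\"owner's theorem, $h$ is smooth and $L\geq0$. The function $h$ is also operator concave, so by Kraus's theorem the matrix with entries $-h[u_i,u_k,u]$ is positive semi-definite (see \cite[Ch.~V]{B97} for both). With $e=(1,\ldots,1)^T$, it follows that
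\begin{equation}
N+uL\geq h(u)|e\rangle\langle e|\quad\text{for all }u>0.\label{eq:kraus}
\end{equation}
Letting $u\to0$ shows that $N$ is non-negative on $e^\perp$, and that $N\geq0$ if $h\geq0$. Put $\Gamma=L+I/n$ and
\begin{equation}
v_n=\Gamma^{-1/2}e,\qquad\nu_n=\Gamma^{-1/2}N\Gamma^{-1/2}.
\end{equation}
This is a rank-one ancilla, and
\begin{equation}
h_{R_n}(u)=\min\{\langle c|(N+uL+uI/n)|c\rangle:\langle e|c\rangle=1\}.
\end{equation}
The minimum is non-increasing in $n$, and it is at least $h(u)$ by \eqref{eq:kraus}. The $i$th basis vector gives $h_{R_n}(u_i)\leq h(u_i)+u_i/n$ for $n\geq i$. So $h_{R_n}\to h$ on a dense set. Since each $h_{R_n}$ is increasing and $h$ is continuous, convergence holds everywhere.
\end{proof}

The last ingredient is the standard pair of semi-definite programs for the positive part. For Hermitian $M$ and $P>0$,
\begin{align}
&\Tr\{(P^{1/2}MP^{1/2})_+\}\nonumber\\
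&\qquad=\max\{\Tr\{MT\}:0\leq T\leq P\}\label{eq:max}\\
&\qquad=\min\{\Tr\{PZ\}:Z\geq0,\ Z\geq M\}.\label{eq:min}
\end{align}

\begin{theorem}[Linearization]\label{thm:main}
Let $f$ be operator anti-monotone on $(0,\infty)$. There are rank-one ancillas $R_n$, depending only on $f$, with the following property. For all $d$, $A$, and $Y$, the operator $M_{R_n}$ in \eqref{eq:MR} has at most $d$ positive eigenvalues, and $\lambda_j(M_{R_n})_+$ increases to $t_j^h(A,Y)$. Consequently,
\begin{align}
\Lambda_h(A,Y)&=\lim_{n\to\infty}\Tr\{(M_{R_n})_+\},\label{eq:Lambda}\\
\Q_f(X\Vert Y)&=\sup_A\{\Tr\{XA\}:\Tr\{(M_{R_n})_+\}\leq1\ \forall n\}.\nonumber
\end{align}
Moreover, $\Lambda_h$ is convex in $A$, and it is concave and positively homogeneous in $Y$.
\end{theorem}

\begin{proof}
The statement about eigenvalues follows from Lemmas~\ref{lem:count} and~\ref{lem:loewner}, and it implies \eqref{eq:Lambda}. An operator monotone function is strictly increasing or constant, so Proposition~\ref{prop:dual} gives the formula for $\Q_f$. Finally, take $P=Y\otimes I$ and $M=A\otimes|v_n\rangle\langle v_n|-I\otimes\nu_n$. Then $\Tr\{(M_{R_n})_+\}$ is a maximum of affine functions of $A$ by \eqref{eq:max}, and a minimum of linear functions of $Y$ by \eqref{eq:min}. Convexity, concavity, and homogeneity pass to the limit.
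\end{proof}

\section{Quantum data processing}
\label{sec:DP}

\subsection{Operator anti-monotonicity is necessary}

One might hope to reach more functions by inserting them into \eqref{eq:def}. This is known to fail for the sandwiched orders below $1/2$ \cite{BFT17}, and the next theorem shows that it fails in general.

\begin{theorem}[Converse]\label{thm:converse}
Let $f:(0,\infty)\to\mathbb R$ be continuous, and suppose that $\Q_f$ does not increase under partial trace, for all positive definite arguments in all finite dimensions. Then either $f$ is operator anti-monotone, or there is $c\in(-\infty,\infty]$ such that $\Q_f(X\Vert Y)=c\Tr\{X\}$ identically.
\end{theorem}

\begin{proof}
Let $c=\sup h$, so that $\Q_f(X\Vert Y)\leq c\Tr\{X\}$. If $\limsup_{u\to0}h(u)=c$, then equality holds in dimension one. Tracing out the whole system gives equality in every dimension.

Otherwise, choose a level strictly between these two numbers, and let $u_0$ be the first point at which $h$ attains it. Then $h$ is bounded above on bounded sets, and
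\begin{equation}
\sup_{u\leq tu_0}h(u)<h(u_0)\quad\text{for all }t<1.\label{eq:record}
\end{equation}
For a unit vector $\psi$, let $X_\delta=|\psi\rangle\langle\psi|+\delta I$ and
\begin{equation}
m(\psi,Y)=\sup_{0<t\leq1}\langle\psi|h(tY^{-1})|\psi\rangle.
\end{equation}
I claim that
\begin{align}
\liminf_{\delta\to0}\Q_f(X_\delta\Vert Y)&\geq\langle\psi|f(Y)|\psi\rangle,\label{eq:low}\\
\limsup_{\delta\to0}\Q_f(X_\delta\Vert Y)&\leq m(\psi,Y).\label{eq:up}
\end{align}
For \eqref{eq:low}, take $\tau=(1-\eta)|\psi\rangle\langle\psi|+\eta I/d$, and let $\delta\to0$ and then $\eta\to0$. For \eqref{eq:up}, replace $h$ by the larger function $\max\{h,-k\}$. For large $k$ this leaves $m(\psi,Y)$ unchanged, since an average with a fixed positive weight on $-k$ is far below the supremum. After the replacement, \eqref{eq:def} is continuous in $X\geq0$ uniformly in $\tau$. At $X=|\psi\rangle\langle\psi|$ it is an average of the numbers $\langle\psi|h(t_jY^{-1})|\psi\rangle$, which proves \eqref{eq:up}.

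Now let $0<Y_1<Y_2$. Apply data processing, with the vector $\psi\otimes|0\rangle$, to $Y_1\otimes|0\rangle\langle0|+(Y_2-Y_1)\otimes|1\rangle\langle1|$. By \eqref{eq:low} and \eqref{eq:up},
\begin{equation}
m(\psi,Y_1)\geq\langle\psi|f(Y_2)|\psi\rangle,
\end{equation}
and by continuity in $Y_2$ this holds whenever $0<Y_1\leq Y_2$. Use it for the operators $u_0^{-1}\oplus Y_i$ and the vector $\sqrt{1-\varepsilon}\oplus\sqrt{\varepsilon}\,w$, with $w$ a unit vector. This gives
\begin{multline}
\sup_{0<t\leq1}\Big[\tfrac{1-\varepsilon}{\varepsilon}\big(h(tu_0)-h(u_0)\big)+\langle w|h(tY_1^{-1})|w\rangle\Big]\\
\geq\langle w|f(Y_2)|w\rangle.
\end{multline}
By \eqref{eq:record}, only values of $t$ close to one matter as $\varepsilon\to0$, and the left side tends to $\langle w|f(Y_1)|w\rangle$. Hence $f(Y_1)\geq f(Y_2)$.
\end{proof}

\subsection{A sandwiched $f$-divergence for convex functions}

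The linearized form has no such obstruction. Let $F:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $F(0)=0$ and $F(s)<\infty$ for some $s>0$. By Legendre duality, the formulas
\begin{equation}
h(u)=\inf_{s>0}\frac{F(s)+u}{s},\quad F(s)=\sup_{u>0}\{sh(u)-u\}\label{eq:legendre}
\end{equation}
give an order-preserving bijection between these functions and the concave non-decreasing functions $h:(0,\infty)\to\mathbb R$.

\begin{definition}[Sandwiched $F$-divergence]
For a rank-one ancilla $R$, let $\mathcal K_R$ be the set of Hermitian pairs $(A,B)$ on $\mathcal H_S$ for which some $Z$ on $\mathcal H_S\otimes\mathcal H_R$ satisfies
\begin{equation}
Z\geq0,\quad Z\geq A\otimes|v\rangle\langle v|-I\otimes\nu,\quad\Tr_R\{Z\}\leq B.\label{eq:K}
\end{equation}
Let $\mathcal K_F$ be the intersection of all $\mathcal K_R$ with $h_R\geq h$, and set
\begin{equation}
\SF_F(X\Vert Y)\equiv\sup_{(A,B)\in\mathcal K_F}\left[\Tr\{XA\}-\Tr\{YB\}\right].
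\end{equation}
\end{definition}

\begin{theorem}[Extension]\label{thm:ext}
For every $F$ as above:
\begin{enumerate}
\item $\SF_F(X\Vert Y)\geq\SF_F(\mathcal N(X)\Vert\mathcal N(Y))$ for all channels $\mathcal N$.
\item If $X$ and $Y$ are diagonal, with entries $x_i$ and $y_i$, then $\SF_F(X\Vert Y)=\sum_iy_iF(x_i/y_i)$.
\item If $F\leq\bar F$, then $\SF_F\leq\SF_{\bar F}$.
\item If the function $h$ in \eqref{eq:legendre} is operator monotone, then
\begin{align}
\SF_F(X\Vert Y)&=\sup_{\tau>0}\big[\Q_f(X\Vert Y;\tau)-\Tr\{\tau\}\big],\label{eq:free}\\
\Q_f(X\Vert Y)&=\inf_{\gamma>0}\big[\gamma+\SF_F(X\Vert\gamma Y)\big].\label{eq:back}
\end{align}
\item Let $S$ be a real-valued, jointly convex, positively homogeneous function of $(X,Y)$. If $S\leq\SF_{\bar F}$ for all $\bar F\geq F$ covered by item 4, then $S\leq\SF_F$.
\end{enumerate}
\end{theorem}

Item 5 singles out $\SF_F$ as a largest extension, in the spirit of \cite{M13,GT20}.

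\begin{proof}
For item 1, the adjoint $\mathcal N^\dag$ is unital and completely positive. So if $(A,B,Z)$ satisfies \eqref{eq:K} on the output space, then $(\mathcal N^\dag(A),\mathcal N^\dag(B),(\mathcal N^\dag\otimes\operatorname{id})(Z))$ satisfies it on the input space.

For item 2, suppose that $s>0$ and $F(s)<\infty$. The one-dimensional ancilla $(\sqrt s,F(s))$ has $h_R\geq h$, and it forces $B\geq sA-F(s)I$. The $i$th diagonal entry, with $s=x_i/y_i$, gives ``$\leq$''. For ``$\geq$'', take $B=\operatorname{diag}(u_i)>0$, $A=h(B)$, and
\begin{equation}
Z=\bigoplus_i\big(h(u_i)|v\rangle\langle v|-\nu\big)_+.\label{eq:diag}
\end{equation}
If $h_R\geq h$, then Lemma~\ref{lem:count} with $d=1$ shows that the $i$th block has trace at most $u_i$. So $(A,B)\in\mathcal K_F$, and we optimize over the $u_i$ using \eqref{eq:legendre}.

Item 3 holds because $\bar F$ imposes fewer constraints than $F$.

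The remaining items use the following criterion:
\begin{equation}
(A,B)\in\mathcal K_R\iff\Lambda_{h_R}(A,\omega)\leq\Tr\{\omega B\}\ \ \forall\omega>0.\label{eq:crit}
\end{equation}
To prove it, fix $A$. The set of $B$ with $(A,B)\in\mathcal K_R$ is convex, closed (the relevant $Z$ are bounded), and stable under adding positive operators. By \eqref{eq:min} and Lemma~\ref{lem:count}, the minimum of $\Tr\{\omega B\}$ on this set is $\Lambda_{h_R}(A,\omega)$. A point outside the set is strictly separated from it by some $\omega\geq0$. Since the set consists of positive operators, $\omega+\varepsilon I$ still separates for small $\varepsilon$. This proves \eqref{eq:crit}.

For item 4, I first show that
\begin{equation}
\SF_F(X\Vert Y)=\sup_A\left[\Tr\{XA\}-\Lambda_h(A,Y)\right].\label{eq:conj}
\end{equation}
If $(A,B)\in\mathcal K_F$, then \eqref{eq:crit} for the ancillas $R_n$ of Lemma~\ref{lem:loewner} gives $\Lambda_h(A,Y)\leq\Tr\{YB\}$. Conversely, suppose that $\Lambda_h(A,Y)<\infty$. By Theorem~\ref{thm:main}, $\Lambda_h(A,\cdot)$ is non-negative, concave, and homogeneous on the open cone $\omega>0$, and so it is finite there. A supergradient $B$ at $Y$ satisfies $\Lambda_h(A,\omega)\leq\Tr\{\omega B\}$, with equality at $\omega=Y$. Since $\Lambda_{h_R}\leq\Lambda_h$ whenever $h_R\geq h$, \eqref{eq:crit} gives $(A,B)\in\mathcal K_F$. This proves \eqref{eq:conj}.

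Let $g(r)$ be the common value in \eqref{eq:dual}. By \eqref{eq:conj} and homogeneity, $\SF_F(X\Vert\gamma Y)=\sup_{r>0}[g(r)-\gamma r]$, and the case $\gamma=1$ is \eqref{eq:free}. The function $g$ is finite and non-decreasing, and it is concave because $\Lambda_h$ is convex in $A$. Hence the right side of \eqref{eq:back} equals $g(1)$.

For item 5, let $(A,-B)$ be a subgradient of $S$ at $(X,Y)$. Given $R$ with $h_R\geq h$, let $\bar F\geq F$ correspond to $h_R$. For all $X',\omega>0$,
\begin{equation}
\Tr\{X'A\}-\Tr\{\omega B\}\leq S(X',\omega)\leq\SF_{\bar F}(X'\Vert\omega),
\end{equation}
and the first inequality is an equality at $(X,Y)$. By \eqref{eq:conj}, the right side is the conjugate of the finite, convex, non-decreasing function $\Lambda_{h_R}(\cdot,\omega)$. This conjugate is infinite unless $X'\geq0$, and by item 2 it is finite at a small positive multiple of $\omega$. The biconjugate can therefore be computed from $X'>0$ alone, and we get $\Lambda_{h_R}(A,\omega)\leq\Tr\{\omega B\}$. By \eqref{eq:crit}, $(A,B)\in\mathcal K_F$, which completes the proof.
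\end{proof}

\section{Examples of linearized divergences}
\label{sec:ex}

\subsection{Quantum relative entropy}

For $F(s)=s\log s$, we have $h(u)=1+\log u$. Klein's inequality shows that $\tau=X$ is optimal in \eqref{eq:free}, so that $\SF_F(X\Vert Y)=\Tr\{X(\log X-\log Y)\}$.

The dual quantity is also familiar. For $h=\log$, the crossing points are the eigenvalues of $\exp(A+\log Y)$. For $h(u)=u^\theta$ with $\theta\in(0,1]$, they are those of $(Y^{\theta/2}AY^{\theta/2})_+^{1/\theta}$. In these two cases, Proposition~\ref{prop:dual} reduces to the Gibbs variational principle and to the variational formula of Frank and Lieb \cite{FL13}. The concavity in Theorem~\ref{thm:main} extends the theorems of Lieb \cite{L73} and Epstein \cite{E73} to every operator monotone $h$. Likewise, \eqref{eq:diag} and \eqref{eq:crit} give
\begin{equation}
\Lambda_h(h(B),Y)\leq\Tr\{BY\}
\end{equation}
for $B>0$ and operator monotone $h$. This contains the Golden--Thompson and Lieb--Thirring trace inequalities.

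\subsection{Sandwiched R\'enyi relative quasi-entropy}

Let $F(s)=\operatorname{sgn}(\alpha-1)s^\alpha$ with $\alpha\in[1/2,1)\cup(1,\infty)$. Then $h$ is a positive multiple of $\operatorname{sgn}(\alpha-1)u^{(\alpha-1)/\alpha}$, which is operator monotone. With $C=X^{1/2}Y^{(1-\alpha)/\alpha}X^{1/2}$, optimizing \eqref{eq:free} over the eigenvalues of $\tau$ leaves $\sum_jF(\langle e_j|C|e_j\rangle)$. By convexity, this is largest in an eigenbasis of $C$. Thus
\begin{equation}
\SF_F(X\Vert Y)=\operatorname{sgn}(\alpha-1)\Tr\{C^\alpha\},
\end{equation}
which is the signed sandwiched quasi-entropy. For $\alpha>1$, the same quantity appears on the dual side as well.

\begin{corollary}\label{cor:sand}
For each $\alpha>1$, there are vectors $v_n\in\mathbb C^n$ and matrices $\nu_n\geq0$ such that \eqref{eq:sandwiched} holds for all $d$, $X$, and $Y$. The limit is increasing, and it holds for each positive eigenvalue separately.
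\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $h(u)=u^{1/\alpha}\geq0$ and $A=Y^{-1/2}XY^{-1/2}$. Conjugating $A-h(tY^{-1})$ by $Y^{1/2\alpha}$ gives $Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}-t^{1/\alpha}I$. So the crossing points are the eigenvalues of the operator on the left of \eqref{eq:sandwiched}.
\end{proof}

For states $X$ and $Y$, the trace on the right of \eqref{eq:sandwiched} has an operational meaning. Up to a normalization of the priors, it is the advantage of the optimal test between two weighted hypotheses over always guessing the second \cite{H76}. The case $d=1$ shows that this trace tends to one when the system is absent. The sandwiched quasi-entropy is therefore the limiting factor by which one copy of the system multiplies the advantage.

\subsection{The $\alpha$-$z$ R\'enyi relative quasi-entropies}

For real $p$ and $q$ with $p+q>0$, set
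\begin{equation}
G(X,Y)\equiv\left(Y^{q/2}X^pY^{q/2}\right)^{1/(p+q)}.
\end{equation}
Its trace is the $\alpha$-$z$ quasi-entropy with $\alpha=p/(p+q)$ and $z=1/(p+q)$. For positive $\alpha\neq1$, data processing holds in exactly two ranges \cite{Z20}, and both can be linearized.

\begin{theorem}\label{thm:az}
Let $p+q>0$. In each case below, there are Hermitian matrices, depending only on $p$, $q$, and $n$, such that for all $d$, $X$, and $Y$, we have $n_+(M_n)\leq d$ and $\lambda_j(M_n)_+$ increases to $\lambda_j(G(X,Y))$.
\begin{enumerate}
\item For $1\leq p\leq2$ and $-1\leq q<0$, the matrices are $\mu_n$ and $\nu_n$, and $M_n=X\otimes\mu_n-Y\otimes\nu_n$.
\item For $0<p,q\leq1$, there is one matrix $J_n$, and $M_n=P^{1/2}(I\otimes J_n)P^{1/2}$ with $P=(X\otimes I_n)\oplus(Y\otimes I_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to show that $n_+(M_n-tI)$ increases to $n_+(G(X,Y)-tI)$ for each $t>0$.

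In case 1, the functions $-u^{1-p}$ and $u^{1+q}$ are operator monotone. Let $R'=(v',\nu')$ and $R''=(v'',\nu'')$ be their $n$th ancillas from Lemma~\ref{lem:loewner}. Define $\mu_n$ and $\nu_n$ as the compressions of $(-\nu')\oplus0$ and $0\oplus\nu''$ to the subspace
\begin{equation}
\{\phi'\oplus\phi'':\langle v'|\phi'\rangle=\langle v''|\phi''\rangle\}.
\end{equation}
The form of $M_n-tI$ is then
\begin{equation}
-\langle\Phi'|(X\otimes\nu'+tI)|\Phi'\rangle-\langle\Phi''|(Y\otimes\nu''+tI)|\Phi''\rangle,
\end{equation}
on pairs with $(I\otimes\langle v'|)\Phi'=(I\otimes\langle v''|)\Phi''\equiv w$. It is negative definite where $w=0$. By \eqref{eq:fibre}, applied to $X^{1/2}\Phi'$ and $Y^{1/2}\Phi''$, its Schur complement is
\begin{equation}
-Xh_{R'}(tX^{-1})-Yh_{R''}(tY^{-1}).
\end{equation}
As $n\to\infty$, this increases to $t^{1-p}X^p-t^{1+q}Y^{-q}$, which is congruent to $Y^{q/2}X^pY^{q/2}-t^{p+q}I$.

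In case 2, take the ancillas of $u^p$ and $u^q$, and put
\begin{equation}
J_n=\begin{pmatrix}-\nu'&|v'\rangle\langle v''|\\ |v''\rangle\langle v'|&-\nu''\end{pmatrix}.
\end{equation}
Then $M_n-tI$ is congruent to $I\otimes J_n-tP^{-1}$. Maximize its form with both $(I\otimes\langle v'|)\Phi'$ and $(I\otimes\langle v''|)\Phi''$ fixed. By \eqref{eq:fibre}, the resulting Schur complement increases to
\begin{equation}
\begin{pmatrix}-t^pX^{-p}&I\\ I&-t^qY^{-q}\end{pmatrix}.
\end{equation}
Eliminating the first block leaves $t^{-p}X^p-t^qY^{-q}$, which is again congruent to $Y^{q/2}X^pY^{q/2}-t^{p+q}I$.
\end{proof}

The known data processing inequalities follow by applying $\mathcal N\otimes\operatorname{id}$ to the variable $Z$ of \eqref{eq:min} in case 1, and to the variable $T$ of \eqref{eq:max} in case 2. Case 1, which includes every sandwiched order $\alpha>1$, gives more.

\begin{corollary}[Operator inequalities]\label{cor:op}
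Let $1\leq p\leq2$, $-1\leq q<0$, and $p+q>0$. Given $X$, $Y$, and a channel $\mathcal N$ with $k$ Kraus operators, there are $C_1,\ldots,C_k$ such that
\begin{equation}
G(\mathcal N(X),\mathcal N(Y))\leq\sum_iC_iG(X,Y)C_i^\dag,\label{eq:opDP}
\end{equation}
with $\sum_iC_i^\dag C_i\leq I$ and $\sum_iC_iC_i^\dag\leq\Vert\mathcal N(I)\Vert_\infty I$. Given two positive definite pairs $(X_i,Y_i)$, there are unitaries $U_i$ such that
\begin{equation}
G(X_1+X_2,Y_1+Y_2)\leq\sum_{i=1}^2U_iG(X_i,Y_i)U_i^\dag.\label{eq:thompson}
\end{equation}
\end{corollary}

\begin{proof}
Write $G=G(X,Y)$, and let $G'$ be the left side of \eqref{eq:opDP}. The operator of Theorem~\ref{thm:az} for the output pair is $M_n'=(\mathcal N\otimes\operatorname{id})(M_n)$. Let $V$ be an isometry that sends an ordered eigenbasis of $G$ to the leading eigenvectors of $M_n$, and define $V'$ in the same way from $G'$ and $M_n'$. By the theorem, $M_n\leq VGV^\dag$ and $V'^\dag M_n'V'\to G'$. With $K_i$ the Kraus operators and $C_i=V'^\dag(K_i\otimes I)V$, it follows that
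\begin{equation}
V'^\dag M_n'V'\leq\sum_iC_iGC_i^\dag.
\end{equation}
These $C_i$ obey both stated bounds, and a convergent subsequence gives \eqref{eq:opDP}.

For \eqref{eq:thompson}, define $V'$ from the pair $(X_1+X_2,Y_1+Y_2)$, whose operator is $M_n(X_1,Y_1)+M_n(X_2,Y_2)$. By Cauchy interlacing, the $j$th eigenvalue of $V'^\dag M_n(X_i,Y_i)V'$ is at most $\lambda_j(G(X_i,Y_i))$. This compression is therefore bounded above by a unitary conjugate of $G(X_i,Y_i)$. Sum over $i$ and pass to a convergent subsequence.
\end{proof}

For a unital channel, \eqref{eq:opDP} says in particular that the output $G$ is weakly majorized by the input $G$. Inequality \eqref{eq:thompson} has the form of Thompson's matrix triangle inequality \cite{T76}. It implies that every unitarily invariant norm of $G$ is jointly convex in this range, and the trace norm gives back the convexity theorem of \cite{Z20} for $G$. Norm versions of related convexity theorems were obtained by Hiai \cite{H13}.

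\section{On Petz's quantum $f$-divergence}
\label{sec:petz}

It remains to place the two older quantum $f$-divergences in this picture. In terms of the eigenvalues and eigenvectors of $X$ and $Y$, Petz's divergence is $\sum_{i,j}y_jF(x_i/y_j)|\langle x_i|y_j\rangle|^2$. The maximal divergence is $\Tr\{YF(Y^{-1/2}XY^{-1/2})\}$.

\begin{proposition}
For $F$ operator convex on $(0,\infty)$, each of these two divergences is a limit of functions
\begin{equation}
\Tr\{(X\otimes\mu-Y\otimes\nu)_+\}+a\Tr\{X\}+b\Tr\{Y\},\label{eq:class}
\end{equation}
where the Hermitian matrices $\mu,\nu$ and the real numbers $a,b$ do not depend on $d$, $X$, or $Y$.
\end{proposition}

\begin{proof}
By taking direct sums, the functions \eqref{eq:class} form a convex cone. They are convex, so convergence to a finite limit is locally uniform in each dimension, and a diagonal argument turns iterated limits into single ones.

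Up to an affine function, $F$ is a mixture of the functions $(s-1)^2/(\theta s+1-\theta)$ under a finite positive measure on $\theta\in[0,1]$ \cite{LR99}. Both divergences are linear in $F$ and continuous in $\theta$, so it suffices to treat one $\theta\in(0,1)$.

Put $C=X-Y$. For $P,N>0$ with eigenvalues $p_i$ and $n_j$, second-order perturbation theory gives
\begin{multline}
\lim_{k\to\infty}\left[\Tr\left\{\begin{pmatrix}k^2P&kC\\ kC&-k^2N\end{pmatrix}_{\!+}\right\}-k^2\Tr\{P\}\right]\\
=\sum_{i,j}\frac{|\langle p_i|C|n_j\rangle|^2}{p_i+n_j}.
\end{multline}
The bracket has the form \eqref{eq:class} when $P$ and $N$ are fixed linear combinations of $X$ and $Y$. The choice $P=\theta X$ and $N=(1-\theta)Y$ gives Petz's divergence. The choice $N=\theta X+(1-\theta)Y$ and $P=\varepsilon N$ gives $\Tr\{CN^{-1}C\}$ as $\varepsilon\to0$, which is the maximal divergence.
\end{proof}

\section{Conclusion}
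\label{sec:end}

I have shown that, in finite dimensions, the optimized $f$-divergence of an operator anti-monotone function is dual to a limit of trace distances with a rank-one ancilla. Apart from trivial cases, no other continuous function gives data processing in the original formula, whereas the linearized formula extends to convex functions that are continuous and vanish at zero. The same method linearizes the sandwiched and $\alpha$-$z$ quasi-entropies in their data processing ranges, and for $\alpha>1$ it yields the operator inequalities of Corollary~\ref{cor:op}.

Two questions remain. For a general convex $F$, the definition of $\SF_F$ involves infinitely many semi-definite constraints, and I know no closed form for it. For orders $\alpha\in[1/2,1)$, I have linearized the sandwiched quasi-entropy through duality and through case 2 of Theorem~\ref{thm:az}, but I do not know whether it is a limit of the functions \eqref{eq:class}, up to sign.

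\end{document}
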